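# On the Nearly Sparsest Solution to Every Totally Unimodular Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper considers the sparsest solution of $\Phi z=b$, where $\Phi$ is totally unimodular and $b$ is arbitrary. The problem includes false data attack construction with several targets, and bad data identification. Sou, Sandberg and Johansson showed that $l_1$ relaxation is exact for one target. With two targets the problem is NP-hard. The main result shows that if a solution with $s$ nonzero entries exists, then one with $O(s\log 2s)$ nonzero entries can be found in randomized polynomial time, whatever the size of $\Phi$. In comparison, $l_1$ relaxation returns $\Theta(s^2)$ nonzero entries in the worst case. The solution comes from a random linear decoder, whose logarithmic guarantee is optimal among linear decoders. Consequences include an $O(\log 2t)$ approximation for attacks with $t$ prescribed target values, and a tight multicommodity max-flow min-cut theorem for all regular matroids.

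**Index Terms**—State estimation, security, sparse solutions, total unimodularity, approximation algorithms.

## I. Introduction

The operation of a power network depends on a state estimate computed from remote meters. Liu, Ning and Reiter [2] observed that false data in the range of the measurement matrix pass the residual test of the estimator. They asked how few meters an attacker must compromise in order to affect a given set of targets. The case of one target defines the security index [3]. The operator has a similar problem, namely to explain inconsistent readings by the fewest faulty meters. These problems call for the sparsest solution of a linear system. For general matrices, no polylogarithmic approximation is possible unless NP has quasi-polynomial time algorithms [4].

Sou, Sandberg and Johansson [1] identified total unimodularity as a structure that removes this difficulty. They proved that $l_1$ relaxation computes the security index exactly for every totally unimodular measurement matrix, whether or not it comes from a graph. Their argument requires the matrix to remain totally unimodular when the right-hand side is appended. A second target destroys this property and makes the problem NP-hard. This raises the question of what total unimodularity of the matrix alone is worth. Answers are known for matrices that come from graphs. For general totally unimodular matrices, the closest result is an algorithm whose running time is exponential in the sparsity [5].

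The main conclusion of this paper is that total unimodularity alone allows cardinality minimization within a logarithmic factor, for every right-hand side and arbitrary meter costs. The logarithm is that of the sparsity and does not involve the dimensions of the matrix. Moreover, the approximate solution can be produced by a linear map.

**Outline:** Section II introduces the security problems. Section III states the results, and Section IV compares them with earlier work. Section V proves the main result. Section VI gives examples that show which bounds are tight.

## II. State Estimation and Security Problems with Several Targets

### A. Measurement model

Let the readings be $y=Ax+\Delta y$, where $x$ is the state and $\Delta y$ is an error or an attack. The matrix $A$ is *totally unimodular* (TU), meaning that all its square submatrices have determinant $0$ or $\pm1$. After row scaling, this covers line flow meters in the DC power flow model with arbitrary reactances. It also covers the shared channel model of [1]. An attack is unobservable if it lies in the range of $A$.

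For costs $c_e>0$, write

$$\|z\|_{0,c}=\sum_{e:\,z_e\ne0}c_e,\qquad |z|_c=\sum_e c_e|z_e|.$$

Logarithms are to base two, and input data are rational.

### B. Attack construction

Let $T$ be a set of $t$ target meters, and let $\mathcal I$ be a disjoint set of protected meters. The cheapest unobservable attack that adds prescribed values $d$ to the targets solves

$$\min_x\ \|Ax\|_{0,c}\quad\text{subject to}\quad A(T,:)x=d,\quad A(\mathcal I,:)x=0. \tag{1}$$

If the values are immaterial, the problem is

$$\min_x\ \|Ax\|_{0,c}\quad\text{subject to}\quad A(k,:)x\neq0\ \ (k\in T),\quad A(\mathcal I,:)x=0. \tag{2}$$

For $t=1$, $d\ne0$ and unit costs, both are the problem solved in [1].

### C. Bad data identification

The smallest set of faulty meters that explains the readings $y$ is given by

$$\min_x\ \|y-Ax\|_0. \tag{3}$$

## III. Problem Statement and Main Result

### A. Problem statement

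Let $\Phi$ be a TU matrix with columns $a_e$, $e\in E$, and let $b\neq0$ be any vector in its range. The problem studied here is

$$\min_z\ \|z\|_{0,c}\quad\text{subject to}\quad \Phi z=b. \tag{4}$$

Denote by $s$ the smallest number of nonzero entries of a feasible vector.

The range of a TU matrix $A$ is the kernel of a TU matrix $\Phi$, which can be found by pivoting [28]. Hence (3) is (4) with $b=\Phi y$. Problem (1) is (4) with $b=-\Phi(:,T)d$ and with the columns in $T\cup\mathcal I$ forbidden, apart from the fixed cost of the targets.

### B. $l_1$ relaxation

The unweighted $l_1$ relaxation, or basis pursuit, minimizes $\|z\|_1$ subject to $\Phi z=b$. An optimal basic solution uses linearly independent columns. The following bound is proved in the Appendix.

**Proposition III.1.** *Every optimal basic solution of basis pursuit has at most $s^2$ nonzero entries.*

Section VI shows that $s^2/4$ can occur, so a further idea is needed.

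### C. Statement of main result

**Theorem III.1.** *There are an absolute constant $C$ and a randomized algorithm, with expected polynomial running time, with the following property. Given a TU matrix $\Phi$, costs $c>0$ and a set $S\subseteq E$ of $t\ge1$ columns, the algorithm returns a matrix $G$ such that*

1. *$G\Phi$ is an integer matrix;*
2. *$\Phi Ga_k=a_k$ for all $k\in S$;*
3. *$\mathbb E\,|Ga_f|_c\le C\log(2t)\,c_f$ for all $f\in E$.*

The third property concerns all columns, while its bound depends only on the size of $S$. This is what solves (4).

**Theorem III.2.** *Let $G$ be as in Theorem III.1. For every $b$ spanned by the columns in $S$, the vector $Gb$ is feasible for (4), and its expected cost is at most $C\log(2t)$ times the optimum. In particular:*

*(a) If $S$ is the support of an optimal basic solution of basis pursuit, the ratio is at most $2C\log(2s)$. With unit costs, $\mathbb E\|Gb\|_0\le 2Cs\log(2s)$.*

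*(b) If $S$ is a column basis, then $G$ does not depend on $b$, and the ratio is at most $C\log(2\operatorname{rank}\Phi)$ for every $b$.*

**Remark III.1.** The same $G$ has the same guarantee for every objective $\sum_ec_e\zeta(z_e)$ in which $\zeta\ge0$ is even and subadditive and $\zeta(0)=0$. Examples are $|u|^p$ with $0<p\le1$, and $\min(|u|,1)$.

The next two corollaries are proved in the Appendix. Approximation refers to expected cost and expected polynomial time.

**Corollary III.1.** *Problem (1) can be approximated within $O(\log 2t)$. Problem (3) can be approximated within $O(\log 2s)$, where $s\ge1$ is its optimal value. The cheapest set of columns of a TU matrix that avoids $t$ given columns and spans all of them (the Space Cover problem of [5]) can be approximated within $O(\log2t)$.*

For the second corollary, take capacities $c\ge0$ on the rows of $A$, and demands $d_k>0$ on a set $T$ of $t$ nonzero rows. Define

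$$\mathrm{cut}=\min\left\{\frac{|Ax|_c}{\sum_{k\in T}d_k|A(k,:)x|}\ :\ Ax\text{ has entries }0,\pm1,\ \ A(T,:)x\ne0\right\}.$$

This is the least attack cost per unit of damage. Let $\mathrm{flow}$ be the largest $\alpha$ for which there are vectors $\lambda^k$ with

$$(\lambda^k)^{\mathsf T}A=\alpha d_kA(k,:)\quad(k\in T),\qquad \sum_{k\in T}|\lambda^k_e|\le c_e\quad\text{for all }e.$$

This is the value of a linear program (LP).

**Corollary III.2.** *For every TU matrix $A$,*

$$\mathrm{flow}\le\mathrm{cut}\le C\log(2t)\,\mathrm{flow}.$$

*Moreover, problem (2) can be approximated within $O(\log^22t)$.*

## IV. Related Work

### A. Scope of the total unimodularity assumption

As in [1], arbitrary injection meters are not covered. They make even the single-target problem NP-hard [6]. Some can be accommodated, however. Suppose that costs are one, that the targets and protected meters are flow meters, and that every line at a bus with an injection meter has a flow meter, as in the tractable case of [6]. An attack altering $q$ flow meters then alters at most $2q$ injection meters. Ignoring the latter loses at most a factor of three in (1) and (2).

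### B. Relationship with graph based results

If $\Phi$ is an incidence matrix, (4) has a 2-approximation [7]. If $\ker\Phi$ is the cut space of a graph, (4) is a group feedback problem, and a ratio logarithmic in the optimum is known for unit costs [8]. For graphs, the inequality in Corollary III.2 is the theorem of [9], [10], and its order is tight. Problem (2) is then the multicut problem, for which the better ratio $O(\log 2t)$ is known [11]. The contribution here concerns all TU matrices.

The graph step of the proof, Lemma V.3, combines the random partitions of Calinescu, Karloff and Rabani [12] and of Fakcharoenphol, Rao and Talwar [13]. Versions with terminals and with priorities appear in [14] and [15], and [16] gives a recent version with spanning trees. The use of such embeddings for subadditive costs goes back to [17]. The exchange of lengths and capacities in Lemma V.4 is due to Räcke [18]; see also [19].

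### C. Relationship with regular matroid results

Regular matroids are the matroids of TU matrices. Seymour decomposed them into pieces that essentially come from graphs [20], and he characterized the binary matroids in which flow and cut values coincide [21]. The tree form of the decomposition used below is due to Dinitz and Kortsarz [22]. Fomin, Golovach, Lokshtanov and Saurabh [5] used it to solve Space Cover exactly, in time exponential in the solution size. Balanced splitting of the tree is used in [23]. Knauer [24] carries a logarithmic bound on the congestion of cycle bases from graphs to regular matroids, and also gives the elements of a piece unequal logarithmic allowances.

No polylogarithmic approximation for (4) on all TU matrices appears to have been known. The obstacle is that the decoders of adjacent pieces must agree on a common subspace, and correcting them directly multiplies the cost at every level of the tree. Lemmas V.2 and V.5 make these losses additive.

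### D. Relationship with compressed sensing type results

Restricted isometry conditions [25] and girth conditions for incidence matrices [26] guarantee recovery of a unique sparse solution. Theorem III.2 requires neither uniqueness nor a bound on $s$, and it does not claim to recover a particular vector. Sparse generalized inverses are studied in [27]. The quantity controlled here is the sparsity of $G\Phi$ rather than that of $G$.

## V. Proof of the Main Result

### A. Definitions

**Definition 1.** A finite family $(a_e)_{e\in E}$ of vectors is **regular** if every linear dependency of minimal nonempty support is a multiple of one with entries $0,\pm1$. The latter is called a **circuit vector**.

The following facts are standard [28], [29].

- **(R1)** The columns of a TU matrix are regular. Conversely, the coordinates of a regular family in any basis chosen from it form a TU matrix. Regularity is preserved by deleting or duplicating vectors, and by taking the quotient by the span of a subfamily.
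- **(R2)** Every dependency $\lambda$ is a *conformal* sum of circuit vectors. This means a positive combination of circuit vectors whose nonzero entries have the signs of the corresponding entries of $\lambda$.
- **(R3)** A regular family is determined by its matroid up to signs and a linear isomorphism. It can be computed in polynomial time from a binary representation.

**Definition 2.** For $F\subseteq E$, let $X_F$ be the span of $(a_e)_{e\in F}$, and let $X=X_E$. Put

$$\pi(\lambda)=\sum_e\lambda_ea_e,\qquad \Lambda=\pi(\mathbb Z^E),\qquad \|x\|=\min\{|\lambda|_c:\pi(\lambda)=x\}.$$

By (R1), $\Lambda\cap X_F$ consists of the integer combinations of $(a_e)_{e\in F}$. Also, for $x\in\Lambda$ the minimum is attained by an integer $\lambda$, found by an LP. This is the integrality used in [1].

**Definition 3.** A **lift** on $X_F$ is a linear map $\sigma:X_F\to\mathbb R^E$ that sends $\Lambda\cap X_F$ into $\mathbb Z^E$. It is **exact** at $x$ if $\pi\sigma(x)=x$. A random lift has **stretch** $\alpha$ on a subspace if $\mathbb E|\sigma(x)|_c\le\alpha\|x\|$ for every $x$ in that subspace.

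If $\mathbb E|\sigma(a_f)|_c\le\alpha c_f$ for all $f\in E$, then the stretch on $X$ is $\alpha$, by the triangle inequality.

**Definition 4.** A regular family, or its matroid, is **basic** if it is graphic, cographic or of rank at most five. A **joint** is the empty set, a single non-loop element, or a three-element circuit.

**Theorem V.1** (Seymour [20], in the form of [22]; see also [5]). *For every regular matroid $M$, one can compute in polynomial time a tree whose nodes are basic matroids, called pieces, with the following properties. Adjacent pieces intersect in a joint of both, and other pairs are disjoint. The matroid $M$ is obtained by taking the 1-, 2- or 3-sums along the edges of the tree, in any order.*

Such a sum is a generalized parallel connection along the joint, followed by deletion of the joint. Retain the joints, and call the resulting matroid $\widehat M$. These connections preserve regularity and contain both sides as restrictions. Their rank is the sum of the ranks of the two sides minus the rank of the joint [29, Sec. 11.4]. By (R3), a regular family for $M$ therefore extends to a regular family for $\widehat M$ with the following property:

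$$X_{E'}\cap X_{E''}=X_J. \tag{5}$$

Here $J$ is the joint of any tree edge, and $E',E''$ are the unions of the pieces on its two sides.

### B. Proof

Five lemmas are needed. The first two treat subspaces of bounded dimension, the next two treat the pieces, and the last joins the pieces. Every random object below can be sampled in expected polynomial time.

**Lemma V.1.** *Let $B\subseteq E$ be independent and $x=\sum_{e\in B}\beta_ea_e$. Then $x=\sum_j\alpha_jx_j$, where $\alpha_j>0$, $\sum_j\alpha_j\|x_j\|\le\|x\|$, and*

$$x_j=\sum_{e\in B}\varepsilon_{je}a_e,\qquad \varepsilon_{je}\in\{0,\operatorname{sign}\beta_e\}.$$

*Consequently, if $J$ is a joint, every $x\in X_J$ can be written as $\sum_{e\in J}\gamma_ea_e$ with $\sum_e|\gamma_e|\,\|a_e\|\le\|x\|$.*

*Proof.* Let $\lambda$ attain $\|x\|$. After duplicating $B$, the vector $(\lambda,-\beta)$ is a dependency. Write it as a conformal sum $\sum_j\alpha_j(\lambda^j,-\varepsilon_j)$. Then $\pi(\lambda^j)=x_j$ and $\sum_j\alpha_j|\lambda^j|_c=|\lambda|_c$. This proves the first claim.

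The second claim is trivial unless $J$ is a three-element circuit. In that case change signs so that $a_1+a_2+a_3=0$. Every $x\in X_J$ is a nonnegative combination of two of these vectors, say $a_1$ and $a_2$. The nonzero $x_j$ then lie in $\{a_1,a_2,-a_3\}$. ∎

**Lemma V.2.** *There is an absolute constant $K$ with the following property. If $\dim X_B\le12$, then there is a random lift $\theta_B$ on $X$ that has stretch $K$ on $X$, is exact on $X_B$, and satisfies $\pi\theta_B(X)\subseteq X_B$.*

*Proof.* Assume that $B$ is independent, of size $r\le12$. Let $D$ be the set of combinations of its vectors with coefficients $0,\pm1$. For $i=1,\dots,r$, choose a shortest $x_i\in D$ outside the span of $x_1,\dots,x_{i-1}$. The norms $\|x_i\|$ are nondecreasing.

Use the Hermite normal form to choose a basis $y_1,\dots,y_r$ of the lattice $\Lambda\cap X_B$ such that $y_1,\dots,y_i$ and $x_1,\dots,x_i$ have the same span for every $i$. Let $\varphi_i$ be the dual basis. In the coordinates given by $B$, there are only finitely many possibilities for all these vectors. Hence the coefficients of $y_i$ in $x_1,\dots,x_i$ are bounded by an absolute constant, and so are the values of $\varphi_i$ on $D$. In particular, $\|y_i\|=O(\|x_i\|)$.

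If $x\in D$ and $\varphi_i(x)\ne0$, then $x$ is outside the span of $x_1,\dots,x_{i-1}$, so $\|x\|\ge\|x_i\|$. Thus, for an absolute constant $K_0$,

$$|\varphi_i(x)|\,\|y_i\|\le K_0\|x\| \tag{6}$$

holds on $D$. By Lemma V.1 it holds on $X_B$. By the Hahn–Banach theorem, $\varphi_i$ extends to $X$ with (6) preserved. An LP finds the extension.

Consider the polytope of linear functionals $\xi$ on $X$ defined by

$$\lfloor\varphi_i(a_f)\rfloor\le\xi(a_f)\le\lceil\varphi_i(a_f)\rceil\qquad(f\in E).$$

By (R1), its vertices are integer on $\Lambda$. Write $\varphi_i$ as the mean of a random vertex $\xi_i$. The two bounds never have opposite signs, so $\mathbb E|\xi_i(a_f)|=|\varphi_i(a_f)|$. Also $\xi_i=\varphi_i$ on $X_B$, because $\varphi_i$ is integer on the vectors of $B$.

Choose integer vectors $\lambda^i$ with $\pi(\lambda^i)=y_i$ and $|\lambda^i|_c=\|y_i\|$, and put

$$\theta_B(x)=\sum_i\xi_i(x)\lambda^i.$$

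Then $\pi\theta_B$ is a projection onto $X_B$, and (6) gives $\mathbb E|\theta_B(a_f)|_c\le12K_0c_f$. ∎

In the next two lemmas, $w_e\ge0$ are integer weights, $W\ge\max(1,\sum_ew_e)$, and

$$S_w=\{e:w_e>0\},\qquad h_e=\left\lceil\log\frac{2W}{\max(w_e,1)}\right\rceil .$$

Paths may traverse edges in either direction, and they are identified with their signed incidence vectors.

**Lemma V.3.** *Consider a directed graph with edge set $E$, incidence matrix $\partial$ and edge lengths $\ell>0$. There are random vectors $p(u)\in\mathbb Z^E$ for the vertices and $\psi(e)\in\mathbb Z^E$ for the edges such that the following hold, where $\rho(e)=p(u)-p(v)$ for $e=(u,v)$.*

*(a) $\partial\rho(e)=\partial\psi(e)$.*

*(b) If $e\in S_w$, then $\psi(e)$ is the unit vector of $e$. Otherwise $\psi(e)$ vanishes on $S_w$.*

*(c) $\mathbb E\big[|\rho(e)|_\ell+|\psi(e)|_\ell\big]=O(h_e)\,\ell_e$.*

*Proof.* Treat each connected component separately. Use zero vectors in a component that has no edge of $S_w$. In any other component, call the ends of the edges in $S_w$ terminals. Let $\mu(x)\ge1$ be the total weight of the edges at a terminal $x$, so that $\sum_x\mu(x)\le2W$. Order the terminals by independent exponential random variables with rates $\mu(x)$.

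For a function $g$ on the terminals, let $F(g,r)$ be the first terminal with $g(x)\le r$, or the symbol $\bot$ if there is none. Given $g$ and $g'$, list the terminals as $x_1,x_2,\dots$ by nondecreasing $\min(g,g')$. Let $I_j$ be the interval from $\min(g,g')(x_j)$ to $\max(g,g')(x_j)$.

Suppose that $F(g,r)\ne F(g',r)$, and let $x_j=F(\min(g,g'),r)$. Then $r\in I_j$, and $x_j$ precedes $x_1,\dots,x_{j-1}$ in the random order. The latter event has probability $q_j=\mu(x_j)/\sum_{i\le j}\mu(x_i)$. For $r$ independent of the order, it follows that

$$\Pr[F(g,r)\ne F(g',r)]\le\sum_jq_j\Pr[r\in I_j],\qquad \sum_jq_j\le1+\ln\frac{2W}{\mu(x_1)}. \tag{7}$$

*Construction of $\psi$.* Let $\operatorname{dist}$ be the distance in the graph, and $\operatorname{dist}'$ the distance after deleting $S_w$. Let $\delta_u$ be the distance from $u$ to the nearest terminal. It is the same in both metrics. Put $\nu(u)=u$ for terminals. For other vertices put

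$$\nu(u)=F(\operatorname{dist}'(u,\cdot)/\delta_u,\ r),$$

with a common $r$ uniform in $[1,2]$.

For $e=(u,v)$ and $\delta=\min(\delta_u,\delta_v)$, it is claimed that

$$\delta\Pr[\nu(u)\ne\nu(v)]=O(h_e)\,\ell_e. \tag{8}$$

This is trivial if $\delta\le\ell_e$. Otherwise neither end is a terminal, and $e\notin S_w$. Let $g,g'$ be the functions defining $\nu(u),\nu(v)$. If $g(x)\le2$, then

$$g'(x)\le\frac{g(x)(\delta_v+\ell_e)+\ell_e}{\delta_v}\le g(x)+\frac{3\ell_e}{\delta},$$

and the symmetric statement also holds. Hence $\Pr[r\in I_j]\le3\ell_e/\delta$, and (7) gives (8).

For $e\in S_w$, define $\psi(e)$ by (b). For $e\notin S_w$, let $\psi(e)$ be a shortest path from $\nu(u)$ to $\nu(v)$ that avoids $S_w$. It is zero if these terminals coincide. Its length is always at most $2\delta_u+\ell_e+2\delta_v\le4\delta+3\ell_e$. By (8), $\psi$ satisfies the bound in (c).

*Construction of $p$.* For each integer $i$, take $r_i$ uniform in $[2^i,2^{i+1})$. Let $u_i=F(\operatorname{dist}(u,\cdot),r_i)$, with $\bot$ replaced by $\nu(u)$. For small $i$, $u_i=\nu(u)$. For large $i$, $u_i$ is the first terminal of the component. Only polynomially many scales lie between these ranges.

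Fix a shortest path $[x,y]$ for each ordered pair of terminals, with $[x,x]=0$, and put

$$p(u)=\sum_i[u_i,u_{i+1}].$$

This is a unit flow from $\nu(u)$ to the first terminal, so (a) holds.

If $u_i\ne u_{i+1}$, then $\delta_u\le r_{i+1}$, and both terminals lie within $2r_{i+1}$ of $u$. Thus the $i$th term of $p(u)$ has length $O(2^i)$. Equal terms of $p(u)$ and $p(v)$ cancel, so

$$\mathbb E|\rho(e)|_\ell=O\Big(\sum_i2^i\Pr[u_i\ne v_i]\Big).$$

There are two ways in which $u_i\ne v_i$ can occur.

In the first, both values of $F$ are $\bot$ and $\nu(u)\ne\nu(v)$. This requires $2^i\le\delta$, so its total contribution is bounded by (8).

In the second, the two values of $F$ differ. Apply (7) to $\operatorname{dist}(u,\cdot)$ and $\operatorname{dist}(v,\cdot)$. Each $I_j$ has length at most $\ell_e$, and so $\sum_i2^i\Pr[r_i\in I_j]\le\ell_e$. The contribution is at most $\ell_e(1+\ln(2W/\mu(x_1)))$. If $e\in S_w$, the list can start with $x_1=u$, for which $\mu(u)\ge w_e$. Otherwise use $\mu(x_1)\ge1$. This proves (c). ∎

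**Lemma V.4.** *Every basic family has a random lift $\sigma$ on $X$ that is exact on $X_{S_w}$ and satisfies $\mathbb E|\sigma(a_f)|_c=O(h_f)\,c_f$ for all $f$.*

*Proof.* For rank at most five, use Lemma V.2 with $B=E$. In the other cases, (R3) permits the standard representations.

In the graphic case, the $a_e$ are the columns of $\partial$. Apply Lemma V.3 with $\ell=c$, and put $\sigma(x)=\sum_ux_up(u)$. Then $\sigma(a_e)=\rho(e)$, and (a)–(c) give the result.

In the cographic case, $a_f$ is the functional $\gamma\mapsto\gamma_f$ on $\ker\partial$. Apply Lemma V.3 with arbitrary lengths $\ell>0$. By (a), $\tau(e)=\psi(e)-\rho(e)$ lies in $\ker\partial$. Define a lift by $\sigma(x)_e=x(\tau(e))$. For $\gamma\in\ker\partial$, it holds that $\sum_e\gamma_e\rho(e)=0$. Hence, for $k\in S_w$, property (b) gives

$$(\pi\sigma(a_k))(\gamma)=\sum_e\gamma_e\tau(e)_k=\sum_e\gamma_e\psi(e)_k=\gamma_k.$$

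So $\sigma$ is exact on $X_{S_w}$. By (c), there is an absolute constant $K_1$ such that

$$\mathbb E\sum_f\ell_f|\sigma(a_f)|_c=\mathbb E\sum_ec_e|\tau(e)|_\ell\le K_1\sum_eh_ec_e\ell_e. \tag{9}$$

Multiplicative weights turn this average bound into a bound for each $f$. Put $v_f=|\sigma(a_f)|_c/(2K_1h_fc_f)$ and $m=|E|$. Given $y>0$, take $\ell_f=y_f/(h_fc_f)$. By (9), at most two trials are needed on average to find a lift with $\sum_fy_fv_f\le\sum_fy_f$.

Start from $y=\mathbf 1$. In each round, find such a lift, assign it the weight $\eta=1/\max(1,\max_fv_f)$, and multiply each $y_f$ by $1+\eta v_f$. Stop when the total weight $\Omega$ reaches $1+\ln m$. Let $L_f$ be the sum of $\eta v_f$ over all rounds. Then

$$2^{L_f}\le y_f\le me^{\Omega},$$

so $L_f\le3\Omega$. Each round increases $\Omega$ or some $L_f$ by one, so there are $O(m\log2m)$ rounds. Choosing each lift with probability $\eta/\Omega$ gives $\mathbb Ev_f\le3$ for all $f$. ∎

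**Lemma V.5.** *Suppose that a regular family is the union of a tree of basic pieces, intersecting as in Theorem V.1 and satisfying (5). Suppose also that $c_e=\|a_e\|>0$ for all $e$. For every set $S$ of $t\ge1$ elements, there is a random lift on $X$ that is exact on $X_S$ and has stretch $O(\log2t)$.*

*Proof.* Assign each element of $S$ to one piece containing it. For a subtree $U$, use the following notation:

- $E_U$ is the union of its pieces, and $X_U$ is their span;
- $t_U$ is the number of elements of $S$ assigned to its pieces;
- $\operatorname{bd}U$ is the union of the joints of the tree edges leaving $U$.

The construction is recursive. It starts from the whole tree and visits only subtrees with at most three leaving edges. For each, it produces a random lift $\sigma_U$ on $X_U$ such that

(i) $\sigma_U$ is exact on $X_{\operatorname{bd}U}$ and at the elements assigned to $U$;

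(ii) $\sigma_U$ has stretch $K$ on $X_{\operatorname{bd}U}$.

The norm is always that of the whole family. Put

$$\Gamma_U=\max_{f\in E_U}\ \mathbb E|\sigma_U(a_f)|_c/c_f .$$

If $t_U=0$, let $\sigma_U$ be the restriction of $\theta_{\operatorname{bd}U}$, so that $\Gamma_U\le K$. Now suppose that $t_U\ge1$.

*Choice of a central piece.* A node $v$ is removed from $U$, leaving components $U_i$ attached to $v$ along joints $J_i$. Write $t_i=t_{U_i}$.

- If at most two edges leave $U$, take a weighted centroid. Then $t_i\le t_U/2$, and at most three edges leave each $U_i$.
- If three edges leave $U$, take the median of their three ends in $U$. Then at most two edges leave each $U_i$.

Thus the count is at least halved in any two consecutive steps.

Call $U_i$ *outer* if it contains an end of an edge leaving $U$. Let $B$ be the union of $\operatorname{bd}U$ and the joints $J_i$ of the outer components. It consists of at most six joints, so $\dim X_B\le12$. Let $E_v$ be the central piece, $X_v$ its span, and $B_v=B\cap E_v$.

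*The lift on the central piece.* The image of this piece in $X_v/X_{B_v}$ is basic. Give weight $t_i$ to each element of $J_i$, and add one to the weight of each element assigned to $v$. All other weights are zero. Apply Lemma V.4 with $W=3t_U$, and compose with the quotient map.

This gives a lift $\sigma_0$ on $X_v$ that vanishes on $X_{B_v}$. It satisfies $a_e-\pi\sigma_0(a_e)\in X_{B_v}$ whenever $w_e>0$. Sample $\theta_B$ independently, and define on $X_v$

$$\omega=\sigma_0+\theta_B(\mathrm{id}-\pi\sigma_0).$$

Then $\omega=\theta_B$ on $X_{B_v}$, and $\omega$ is exact at every element of positive weight. By independence, for $f\in E_v$,

$$\mathbb E|\omega(a_f)|_c\le(1+K)\,\mathbb E|\sigma_0(a_f)|_c+Kc_f=O(h_f)\,c_f. \tag{10}$$

Next define a lift $\omega_i$ on $X_{\operatorname{bd}U_i}$. If $U_i$ is outer, then $\operatorname{bd}U_i\subseteq B$, and $\omega_i$ is the restriction of $\theta_B$. Otherwise $\operatorname{bd}U_i=J_i$, and $\omega_i$ is the restriction of $\omega$. In both cases $\omega_i=\omega$ on $X_{J_i}$, and $\omega_i$ is exact on its domain if $t_i\ge1$. Its stretch is

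$$O\Big(1+\log\frac{t_U}{\max(t_i,1)}\Big). \tag{11}$$

For outer components this follows from Lemma V.2. For the others it follows from (10), the last statement of Lemma V.1, and $c_e=\|a_e\|$.

*Joining the lifts.* Construct the $\sigma_{U_i}$ recursively. Sample projections $P_i=\pi\theta_{\operatorname{bd}U_i}$ independently of everything else. Define

$$\sigma_U=\omega\ \text{ on }X_v,\qquad \sigma_U=\sigma_{U_i}+(\omega_i-\sigma_{U_i})P_i\ \text{ on }X_{U_i}. \tag{12}$$

The second expression equals $\omega_i$ on $X_{\operatorname{bd}U_i}$, so the two expressions agree on $X_{J_i}$. By (5), they define a single linear map on $X_U$. It is a lift because $P_i$ maps $\Lambda$ into $\Lambda\cap X_{\operatorname{bd}U_i}$.

Each element of $\operatorname{bd}U$ belongs to $B_v$ or to the boundary of an outer component. Hence $\sigma_U=\theta_B$ on $X_{\operatorname{bd}U}$. This proves (ii) and the first part of (i).

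Elements assigned to $v$ have positive weight, so $\sigma_U$ is exact at them. If $k$ is assigned to $U_i$, then $t_i\ge1$, and both $\omega_i$ and $\sigma_{U_i}$ are exact on the range of $P_i$. The correction in (12) then lies in $\ker\pi$, so exactness at $a_k$ is preserved. This completes (i).

*The cost.* For $f\in E_{U_i}$, Lemma V.2 gives $\mathbb E\|P_ia_f\|\le Kc_f$. Condition on $P_i$, and apply (11) to $\omega_i$ and (ii) to $\sigma_{U_i}$. For an absolute constant $K_2$, this gives

$$\frac{\mathbb E|\sigma_U(a_f)|_c}{c_f}\le\Gamma_{U_i}+K_2\Big(1+\log\frac{t_U}{\max(t_i,1)}\Big). \tag{13}$$

Because of (ii), the added term does not involve $\Gamma_{U_i}$. For $f\in E_v$, (10) bounds the same ratio by $K_2(1+\log t_U)$, after enlarging $K_2$.

Expand (13) along a chain of nested subtrees. At most $2\log t+2$ of them have a positive count. The logarithmic terms telescope to at most $\log t$. For the whole tree, therefore,

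$$\Gamma\le K+K_2(3\log t+2).$$

There is at most one recursive call per piece, and the depth is $O(\log2t)$. The running time and the sizes of the numbers are thus polynomial. ∎

*Proof of Theorem III.1.* Discard zero columns, and extend the family by the joints of Theorem V.1.

The assumption $c_e=\|a_e\|$ in Lemma V.5 can be dropped. Indeed, replacing each $c_e$ by $\|a_e\|\le c_e$ does not change the norm. Apply the lemma with these costs, and in its output substitute an optimal integer representation of $a_e$ for the unit vector of $e$. This preserves exactness and gives the same stretch under the original costs.

Let $\Gamma=O(\log2t)$ be the bound of the lemma, which does not depend on the costs. Give every added element the cost $2\Gamma\sum_{f\in E}c_f$, where $E$ is the original column set. The resulting lift satisfies

$$\mathbb E\sum_{f\in E}|\sigma(a_f)|_c\le\Gamma\sum_{f\in E}c_f.$$

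The vectors $\sigma(a_f)$ are integer. By Markov's inequality, with probability at least $1/2$ none of them uses an added element. Resample until this occurs. The conditioning at most doubles each expectation.

Let $G$ represent $\sigma$ on the range of $\Phi$, and be zero on a complement. The three properties hold, with the bound $2\Gamma$ in the third. ∎

*Proof of Theorem III.2 and Remark III.1.* Property 2 gives $\Phi Gb=b$. Let $z^\star$ be any feasible vector, so that $Gb=\sum_fz^\star_f\,Ga_f$. For every integer $j$, it holds that $\zeta(ju)\le|j|\zeta(u)$. Properties 1 and 3 then give

$$\mathbb E\sum_ec_e\zeta\big((Gb)_e\big)\le\sum_f\zeta(z^\star_f)\,\mathbb E|Ga_f|_c\le C\log(2t)\sum_fc_f\zeta(z^\star_f).$$

Problem (4) is the case where $\zeta(u)=1$ for all $u\neq0$. In (a), Proposition III.1 gives $t\le s^2$. In (b), $t=\operatorname{rank}\Phi$. ∎

## VI. Demonstration of Tightness

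*Basis pursuit.* Join a root to a hub by a path of $q$ edges. Add $q$ sources, each joined to the hub by one edge and to the root by a private path of $q$ edges. Let $\Phi$ be the incidence matrix, and let $b$ send one unit from every source to the root. Routing through the hub shows that $s\le2q$. The private paths are the unique shortest routes, so basis pursuit returns $q^2\ge s^2/4$ nonzero entries. The order in Proposition III.1 is therefore exact.

*Linear decoders.* Let $\Phi$ be the incidence matrix of a connected 4-regular graph with $n$ vertices and girth $g=\Omega(\log n)$ [30]. Let $S$ be a spanning tree. For any real $G$ with property 2, the matrix $G\Phi$ has rank $n-1$. So more than half of its $2n$ columns differ from the corresponding unit vectors. Each difference is a nonzero circulation, and hence each such column has at least $g-1$ nonzero entries. For any distribution of $G$, some $b=a_f$ therefore has $\mathbb E\|Gb\|_0\ge(g-1)/2$, although $s=1$. The logarithms in Theorems III.1 and III.2(b) cannot be improved.

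*Arbitrary algorithms.* Let $A$ be a transposed incidence matrix, with two target rows that prescribe $x_1-x_0=1$ and $x_2-x_0=2$. Then (1) is the three-terminal cut problem, which is NP-hard [31]. Under the Unique Games Conjecture, (3) has no constant-factor approximation, even for such matrices [32]. These facts do not exclude a nonlinear algorithm whose ratio grows more slowly than $\log s$.

## VII. Conclusion

Total unimodularity makes $l_1$ relaxation exact for one target [1]. This paper shows that it also permits cardinality minimization within a logarithmic factor for every right-hand side. Basis pursuit reduces the support to $s^2$ entries, and one random linear map reduces it to $O(s\log2s)$. The same map gives the tight order of the multicommodity flow-cut gap for regular matroids. It is not settled here whether the ratio for problem (2) can be lowered from $O(\log^22t)$ to $O(\log2t)$.

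## Appendix

### A. Proof of Proposition III.1

Let $\hat z$ be an optimal basic solution, with support $\hat S$. Let $z^\star$ be feasible, with support $S^\star$ of size $s$. Put $q=|S^\star\setminus\hat S|$. Since $\hat S$ is independent, the dependencies supported on $\hat S\cup S^\star$ form a space of dimension at most $q$. By (R2) and Carathéodory's theorem, $\hat z-z^\star$ is a conformal sum of at most $q$ circuit vectors. Their supports cover $\hat S\setminus S^\star$.

Let $\gamma$ be one of them. Outside $S^\star$, its nonzero entries have the signs of $\hat z$. For small $\epsilon>0$, optimality gives

$$0\le\|\hat z-\epsilon\gamma\|_1-\|\hat z\|_1\le\epsilon\big(s-|\operatorname{supp}\gamma\setminus S^\star|\big).$$

So each circuit has at most $s$ elements outside $S^\star$. Hence $|\hat S|\le(s-q)+qs\le s^2$. ∎

### B. Proof of Corollary III.1

The claim for (3) is Theorem III.2(a).

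For (1), check feasibility and use the reduction of Section III-A. Delete the columns in $\mathcal I$. Give each column in $T$ a cost greater than $2C\log(2t)$ times the total cost of the remaining columns outside $T$. Apply Theorem III.2 with $S=T$. By Markov's inequality, $Gb$ vanishes on $T$ with probability at least $1/2$. Resampling until this occurs at most doubles the expected cost.

For Space Cover, let $T$ be the given columns and use the same costs and resampling. Return the union of the supports of $Ga_k$, $k\in T$, which spans $T$ by property 2. If $F^\star$ is an optimal set, then every such $a_k$ lies in $X_{F^\star}$. The returned set is thus contained in the union of the supports of $Ga_f$, $f\in F^\star$. Properties 1 and 3 bound its expected cost. ∎

### C. Proof of Corollary III.2

Here $a_e=A(e,:)^{\mathsf T}$. Let $\|\cdot\|_\ell$ be given by Definition 2 with costs $\ell\ge0$, and put $D(x)=\sum_{k\in T}d_k|a_k^{\mathsf T}x|$. A feasible flow of value $\alpha$ gives $\alpha D(x)\le|Ax|_c$ for all $x$. Hence $\mathrm{flow}\le\mathrm{cut}$.

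By LP duality,

$$\mathrm{flow}=\min\Big\{c^{\mathsf T}\ell\ :\ \ell\ge0,\ \sum_kd_k\|a_k\|_\ell\ge1\Big\}.$$

Take a feasible $\ell>0$. Apply Theorem III.1 to $A^{\mathsf T}$, with costs $\ell$ and $S=T$. The rows $g_e$ of $G$, regarded as states, satisfy

$$\sum_e\ell_eD(g_e)=\sum_kd_k|Ga_k|_\ell\ge1,\qquad \mathbb E\sum_e\ell_e|Ag_e|_c=\sum_fc_f\,\mathbb E|Ga_f|_\ell\le C\log(2t)\,c^{\mathsf T}\ell.$$

So for some outcome, some row has $|Ag_e|_c/D(g_e)\le C\log(2t)\,c^{\mathsf T}\ell$. Twice this bound is met with probability at least $1/2$.

The range of $A$ is the kernel of a TU matrix. By (R2), $Ag_e$ is a conformal sum of vectors in this range with entries $0,\pm1$. The numerator and denominator are additive over this sum, so one term has no larger ratio. Letting $\ell$ decrease to an optimum proves the upper bound on $\mathrm{cut}$.

For (2), first eliminate the protected rows by taking the quotient by their span. Minimize $c^{\mathsf T}\ell$ subject to $\|a_k\|_\ell\ge1$ for all $k\in T$. This is an LP, since the $k$th constraint says that some $x^k$ satisfies $a_k^{\mathsf T}x^k=1$ and $|Ax^k|\le\ell$ entrywise. By (R2), the indicator of the support of an optimal attack is feasible. Make the optimal $\ell$ positive while at most doubling its value.

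Suppose that $t'$ targets are still unaffected, and give each of them the demand $1/t'$. The preceding argument finds an attack that affects $q\ge1$ of them, at a cost of $O(\log2t)\,q/t'$ times the optimum of (2). Repeat until no target remains. The fractions $q/t'$ sum to at most $1+\ln t$. A generic linear combination of the attacks has the union of their supports as its support, and it is the required solution. ∎
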